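# Causal Representation Learning with Feedback and Hidden Confounders: Four Uncoupled Interventions per Node Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies causal representation learning (CRL) when the latent variables may form **feedback loops** and share **hidden confounders**. The latent model and the transformation to the observed data are nonparametric, the graph is unknown, and the learner is not told which environments share an intervention target. For **identifiability**, we show that four hard interventions per node determine the latent variables, the targets, and all single-node causal effects, without observational data or faithfulness. Three do not suffice, even with observational data. For acyclic models with arbitrary confounding, the exact number is three. For **achievability**, we give an algorithm that, given four interventions per node, groups the environments by target in polynomial time from their score differences. The results rest on one geometric fact: in any structural causal model, the scores of hard interventions on a common node lie on a line.

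## 1 INTRODUCTION

Let $Z=(Z_1,\dots,Z_n)$ solve the structural equations below, and let it be observed only through an unknown transformation $g$:

$$Z_i=f_i(Z_{\mathrm{Pa}(i)},U)\quad(i=1,\dots,n),\qquad X=g(Z).\tag{1}$$

The graph $\mathcal G$ defined by the parent sets may contain cycles, and the exogenous variable $U$ may enter every equation. The learner receives the law of $X$ in several environments, each of which randomizes one unknown latent variable. We ask two questions.

- **Identifiability.** How many such interventions per node guarantee that $Z$ and its causal effects are determined?
- **Achievability.** Can they be found without searching over all assignments of environments to nodes?

Our contributions, summarized in Table 1, are as follows.

- Four interventions per node suffice for the general model (1), and three suffice when $\mathcal G$ is acyclic. Explicit examples show that both numbers are optimal.
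- With four interventions per node, a polynomial-time procedure recovers the targets. We call it **S**core-based **P**eeling of **L**ines to **I**dentify **T**argets (SPLIT).
- The full graph is identified for linear latent models with cycles and confounders, under nonparametric $g$. It is also identified for nonparametric unconfounded DAGs, without observational data or faithfulness.

**Table 1.** Results for nonparametric transformations and latent models. Theorem 2 uses the strict form of Assumption 1, which all our counterexamples satisfy.

| Work | Cycles | Confounders | Obs. data | Hard interventions per node |
|---|---|---|---|---|
| von Kügelgen et al. (2023) | No | No | No | 2 coupled |
| Varıcı et al. (2024, 2025) | No | No | Yes | 2 uncoupled; search over $n!$ couplings |
| Li et al. (2024) | No | Yes | Varies | Criteria for a given graph and targets |
| **Theorems 1 and 3(i)** | Yes | Yes | With or without | **4 uncoupled, optimal**; polynomial-time coupling |
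| **Theorems 2 and 3(ii)** | No | Yes | With or without | **3 uncoupled, optimal** |
| **Theorems 2 and 3(iii)** | No | No | No | **3 uncoupled, optimal** |

### 1.1 Background

Feedback and confounding are common in the systems that motivate CRL, such as gene regulation. They are also hard to rule out for variables that have not yet been found. Either one destroys the factorization of the latent density into one mechanism per node, on which most identifiability proofs rely.

One property survives. Once a variable is randomized, the response of the rest of the system depends on the assigned value, and not on the distribution from which that value was drawn. We determine how much this property alone reveals.

### 1.2 Related Work

Our starting point is the work of Varıcı et al. (2024, 2025). They show that score differences transform linearly under $g$, and that two hard interventions on one node have latent scores that differ in a single coordinate. Von Kügelgen et al. (2023) use the corresponding property of density ratios. When the environments are *coupled*, meaning already grouped by target, these arguments carry over to (1). Lemmas 1(i) and 4 record this, and we claim no novelty for them.

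The difficulty is the coupling. Varıcı et al. compare each environment with observational data and reject couplings that create a 2-cycle, examining up to $n!$ candidates. That test needs an unconfounded DAG. Theorem 3 shows that their conclusion itself fails if confounding is allowed or observational data are removed.

Li et al. (2024) allow confounding in acyclic models, but take the latent diagram and the targets as inputs. The invariance framework of Yao et al. (2025) assumes that the datasets sharing each invariance are known. Dadgostari and Nazemi (2026) identify cyclic latent models when the model and the transformation are linear. For nonlinear transformations they recover independent source blocks, but do not separate the transformation from the feedback. Results for other intervention designs (Ng et al., 2025; Cao et al., 2026) concern latent DAGs.

Two ingredients come from elsewhere. The ordering argument in Lemma 2 is adapted from random-order bounds for target set selection (Ackerman et al., 2010) and locally recoverable codes (Tamo et al., 2016). The counterexamples use two classical configurations: the two rulings of a hyperboloid (Hilbert and Cohn-Vossen, 1952), and a triangle with its orthocenter.

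## 2 PROBLEM SETTING

**Notations.** We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The vector $z_{-i}$ is $z$ without coordinate $i$. The standard basis vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector.

**Latent causal structure.** In (1), $\mathrm{Pa}(i)\subseteq[n]\setminus\{i\}$ and the law of $U$ is arbitrary. We assume that the equations have a unique solution for each value of $U$, and that this remains true when any one equation is replaced by $Z_i=t$. Solutions are assumed measurable in $(t,U)$; see Bongers et al. (2021) for background.

The model is *acyclic* if $\mathcal G$ is a DAG. It is *Markovian* if, in addition, the equations use mutually independent noises. In that case we assume that the mechanisms have positive continuous densities $p_i(z_i\mid z_{\mathrm{Pa}(i)})$ that depend on every listed parent.

**Transformation.** The map $g$ is a $C^1$ diffeomorphism from $\mathbb R^n$ onto a manifold $\mathcal X\subseteq\mathbb R^d$, which is common to all models being compared. The set $\mathcal H$ of valid encoders consists of the $C^1$ diffeomorphisms $\mathcal X\to\mathbb R^n$.

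**Interventional environments.** A set $\mathcal E$ of $M$ environments is partitioned into unknown *classes* $\mathcal E_1,\dots,\mathcal E_n$. In environment $a\in\mathcal E_i$, equation $i$ is replaced by a draw from a density $q^a$, independent of $U$. Let $K_i(\cdot\mid t)$ be the density of $Z_{-i}$ under $\mathrm{do}(Z_i=t)$. The latent density in environment $a$ is then

$$p^a(z)=q^a(z_i)\,K_i(z_{-i}\mid z_i).\tag{2}$$

We assume that all $q^a$ and $K_i$ are positive and $C^1$. Every model also satisfies the following two conditions.

**Assumption 1** (Interventional discrepancy; Liang et al., 2023). For distinct $a,b$ in the same class, $(q^a/q^b)'\ne0$ almost everywhere. The discrepancy is *strict* if this holds everywhere.

**Assumption 2** (Unambiguous targets). If $a\in\mathcal E_i$ and $b\in\mathcal E_j$ with $i\ne j$, then $p^a/p^b$ is not a function of $z_j$ alone.

Assumption 2 says that no environment is also a hard intervention on a second node. In a Markovian model it only requires $q^a\neq p_i$. Indeed, a violation gives $q^a/p_i=\tilde q(z_j)/p_j$ for some density $\tilde q$. One side does not involve the causally later of $z_i,z_j$, and integrating over that variable shows that both sides equal one.

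**Score functions.** Let $s^a=\nabla\log p^a$. Fix any $a_0\in\mathcal E$. The observed densities satisfy $p_X^a/p_X^{a_0}=(p^a/p^{a_0})\circ g^{-1}$. Let $s_X^a$ be the gradient on $\mathcal X$ of the logarithm of this ratio. The chain rule gives the transformation rule of Varıcı et al. (2024, Lemma 2):

$$s^a(z)-s^b(z)=J_g(z)^\top\big[s_X^a(x)-s_X^b(x)\big],\qquad x=g(z).\tag{3}$$

The map $J_g(z)^\top$ is invertible on the tangent space of $\mathcal X$. Hence the observable points $\{s_X^a(x)\}_a$ satisfy exactly the same affine relations as the latent points $\{s^a(z)\}_a$.

**Statement of the objective.**

**Definition 1** (Equivalence). Two models with transformations $g$ and $\hat g$ are *equivalent* if, after relabeling nodes, they have the same classes and

1. $\hat g^{-1}(g(z))=(\phi_1(z_1),\dots,\phi_n(z_n))$ for diffeomorphisms $\phi_i$ of $\mathbb R$;
2. for all $i$ and $t$, the law $\hat K_i(\cdot\mid\phi_i(t))$ is the image of $K_i(\cdot\mid t)$ under $(\phi_j)_{j\ne i}$.

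Recovery up to equivalence reduces CRL to a problem with observed variables and known targets.

## 3 IDENTIFIABILITY AND ACHIEVABILITY RESULTS

Our main result places no restriction on the graph or on the confounding.

**Theorem 1** (General Models). *Consider models with at least four environments per node.*

1. *Identifiability: two such models with the same laws $\{p_X^a\}_{a\in\mathcal E}$ are equivalent.*
2. *Achievability: Algorithm 1 recovers the model up to equivalence. It finds the classes with $O(M^3)$ tests on score differences and $O(nM^4)$ further operations.*

Acyclicity saves one intervention per node. It is enough that the true model be acyclic.

**Theorem 2** (Acyclic Models). *Consider two models with exactly three environments per node, strict discrepancy, and the same laws $\{p_X^a\}_{a\in\mathcal E}$. If one of them is acyclic, they are equivalent.*

Neither count can be lowered.

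**Theorem 3** (Necessity). *There are pairs of inequivalent models with the same interventional laws in each of the following settings:*

- *(i) $n\ge3$, three environments per node, and the same observational law;*
- *(ii) $n\geq 2$, acyclic models, two environments per node, and the same observational law;*
- *(iii) $n\geq 2$, Markovian models, and two environments per node.*

*In each pair the transformations are linear, the discrepancy is strict, and the equations have a unique solution under hard interventions on any set of nodes. The environments split into rounds, each of which targets every node once in both models.*

Thus it does not help to know the rounds, as the learner does in Varıcı et al. (2024). Deleting rounds gives counterexamples for all smaller counts.

For two standard model classes, the recovered effects also determine the direct edges.

**Corollary 1** (Graph Recovery). *Two equivalent models have the same graph, up to relabeling, if*

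- *(i) both are Markovian; or*
- *(ii) both are linear, $Z=\mathbf BZ+U$, with cycles and dependence within $U$ allowed.*

*In case (ii), $\hat{\mathbf B}=\mathbf C\mathbf B\mathbf C^{-1}$ for an invertible diagonal matrix $\mathbf C$.*

## 4 SPLIT ALGORITHM

The algorithm uses three observable notions.

- A set of environments is *collinear* if, at every $x$, its scores $s_X^a(x)$ lie on an affine line. This holds if and only if it holds for every triple in the set.
- Two environments $a,b$ are *separated* if $s_X^a\ne s_X^b$ almost everywhere.
- An *aligned quadruple* is a collinear set of four pairwise separated environments.

For $a\in S\subseteq\mathcal E$, let $N_S(a)$ be the union of all aligned quadruples $Q$ with $a\in Q\subseteq S$.

> **Algorithm 1: SPLIT**
>
> **Step 1 – Score differences.** Test all pairs for separation and all triples for collinearity.
>
> **Step 2 – Peeling.** Set $S=\mathcal E$. While $S\ne\emptyset$, choose $a\in S$ for which $N_S(a)$ is collinear, output $N_S(a)$ as a class, and delete this class from $S$.
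>
> **Step 3 – Encoder.** Pick distinct $a_j,b_j$ from the $j$-th output class. Choose $h\in\mathcal H$ such that, for each $j$, the difference $s_X^{a_j}-s_X^{b_j}$ is everywhere a multiple of the gradient of $h_j$. Set $\hat Z=h(X)$.
>
> **Step 4 – Causal effects.** Let $\hat K_j$ be the conditional density of $\hat Z_{-j}$ given $\hat Z_j$ in environment $a_j$.

Interventions on four different nodes can form an aligned quadruple, so collinearity alone does not certify a common target. Step 2 therefore looks for an environment all of whose aligned quadruples lie on one line. We will show that there is always such an environment.

**Remark 1.** As in Varıcı et al. (2024), the guarantees assume exact score differences, and Step 3 is in general a functional problem. Here it is solved only once. Under strict discrepancy it can be bypassed, since $\log(p_X^{a_j}/p_X^{b_j})$ is already a diffeomorphism of the target variable onto an interval.

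## 5 PROPERTIES OF SPLIT

### 5.1 Properties of Score Functions

**Lemma 1** (Score Lines). *Let $a,b\in\mathcal E_i$ be distinct.*

- *(i) $s^a(z)-s^b(z)=(\log(q^a/q^b))'(z_i)\,\mathbf e_i$.*
- *(ii) The set $\{a,b,c\}$ is collinear if and only if $c\in\mathcal E_i$.*

*Proof.* Part (i) follows from (2), and it gives the "if" direction of (ii). Conversely, suppose $\{a,b,c\}$ is collinear. On the dense set where $s^a\ne s^b$, the vector $s^c-s^a$ is a multiple of $\mathbf e_i$. By continuity this holds everywhere, so $p^c/p^a$ depends only on $z_i$. Assumption 2 gives $c\in\mathcal E_i$. ∎

At each point, therefore, the classes lie on lines with linearly independent directions. The next lemma limits how other lines can meet such a family.

Given affine lines $\ell_1,\dots,\ell_k$, call a point $y$ of $\ell_i$ *crossed* if there are three points of $\bigcup_{j\ne i}\ell_j$ that, together with $y$, form four distinct collinear points. We call these three points its *witnesses*.

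**Lemma 2** (Transversals). *If $\ell_1,\dots,\ell_k$ have linearly independent directions, then some $\ell_i$ has at most one crossed point.*

*Proof.* Suppose not. Choose two distinct crossed points on each line, for $2k$ choices in total. Fix their witnesses, and for each witness of a point chosen on $\ell_i$, fix a line $\ell_j$ with $j\ne i$ that contains it.

A point chosen on $\ell_i$ has either two witnesses on lines of index less than $i$, or two on lines of index greater than $i$. Call it *early* in the first case. After reversing the numbering if necessary, at least $k$ of the choices are early.

Let $A$ be the affine hull of the other chosen points. There are at most $k$ of them, so $\dim A\le k-1$.

We show by induction on $i$ that $\ell_i\subseteq A$. A chosen point of $\ell_i$ that is not early lies in $A$ by definition. An early one lies on the line through two distinct points of $\ell_1\cup\dots\cup\ell_{i-1}\subseteq A$, and hence in $A$. So $A$ contains two points of $\ell_i$, and therefore all of $\ell_i$.

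Thus $A$ contains $k$ linearly independent directions, a contradiction. ∎

This is where the number four enters: among three witnesses, two lie on the same side of $i$.

### 5.2 Analysis of Algorithm Steps

**Lemma 3** (Peeling). *Suppose every class has at least four members, and let $S$ be a nonempty union of classes. If $N_S(a)$ is collinear, it equals the class of $a$. Moreover, some $a\in S$ has this property.*

*Proof.* Let $a\in\mathcal E_i\subseteq S$. Any four members of $\mathcal E_i$ form an aligned quadruple, so $N_S(a)\supseteq\mathcal E_i$. If $N_S(a)$ is collinear, Lemma 1(ii) gives equality.

For existence, choose $z$ at which every separated pair has distinct scores. Almost every $z$ qualifies. For each $\mathcal E_i\subseteq S$, let $\ell_i$ be the line through $\{s^a(z):a\in\mathcal E_i\}$, which has direction $\mathbf e_i$. By Lemma 2, there are $i$ and $a\in\mathcal E_i$ such that $s^a(z)$ is not a crossed point of $\ell_i$.

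An aligned quadruple in $S$ that contains $a$ must then contain a second member of $\mathcal E_i$, since otherwise its other three scores would be witnesses. By Lemma 1(ii), the quadruple lies within $\mathcal E_i$. Hence $N_S(a)=\mathcal E_i$. ∎

**Lemma 4** (Recovery from the Classes). *Let $h\in\mathcal H$. Suppose that for each $i$ there are distinct $a,b\in\mathcal E_i$ such that $s_X^a-s_X^b$ is everywhere a multiple of the gradient of $h_i$. Then $h_i(g(z))=\phi_i(z_i)$ for diffeomorphisms $\phi_i$ of $\mathbb R$, and the conditional densities in Step 4 satisfy Definition 1(2).*

*Proof.* By (3) and Lemma 1(i), $\nabla(h_i\circ g)$ is a multiple of $\mathbf e_i$ on a dense set, and hence everywhere. So $h_i(g(z))=\phi_i(z_i)$. Since $h\circ g$ is a diffeomorphism of $\mathbb R^n$, each $\phi_i$ is a diffeomorphism of $\mathbb R$.

By (2), $K_i$ is the conditional density of $Z_{-i}$ given $Z_i$ in environment $a$. Changing variables gives the second claim, which holds for every $t$ when the continuous versions of the densities are used. ∎

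**Proof of Theorem 1.** By Lemma 3 and induction, Step 2 outputs exactly the classes. Step 3 is feasible, because a coordinate permutation of $g^{-1}$ satisfies its constraints. Lemma 4 applies to any solution, after relabeling.

Step 1 makes $O(M^3)$ tests. In each of the $n$ iterations of Step 2, forming all sets $N_S(a)$ and checking their triples takes $O(M^4)$ operations. This proves achievability.

Steps 1 and 2 use only the observed laws, so two models with the same laws have the same classes. Lemma 1(i) for the second model shows that $h=\hat g^{-1}$ satisfies the hypothesis of Lemma 4. The models are therefore equivalent. ∎

With three environments per node, the scores can admit two different systems of lines. Appendix A proves Theorem 2 by showing that a second system is incompatible with any causal order. Appendix B proves Corollary 1.

## 6 COUNTEREXAMPLES

This section proves Theorem 3. Configurations of scores are not enough, because all the distributions must come from a single system of structural equations. The following lemma, proved in Appendix C, supplies that system.

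**Lemma 5** (Realization). *Let $p$ be a nondegenerate Gaussian density on $\mathbb R^n$, with marginals $p_{-i}$, and let $\emptyset\ne D\subseteq[n]$. For $i\in D$, let $K_i$ be a conditional density such that*

$$K_i(y\mid t)>\Big(1-\frac1{2|D|}\Big)\,p_{-i}(y)\qquad\text{for all }y,t.\tag{4}$$

*There is a structural model with observational density $p$ in which $Z_{-i}$ has density $K_i(\cdot\mid t)$ under $\mathrm{do}(Z_i=t)$ for $i\in D$, and density $p_{-i}$ for $i\notin D$. It has a unique solution under every hard intervention, and it is acyclic if $|D|=1$.*

To check (4), we use the following identity on $\mathbb R^r$, obtained by completing the square. For $v>v_0$,

$$\min_y\frac{\mathcal N(y;m,v\mathbf I)}{\mathcal N(y;0,v_0\mathbf I)}=\Big(\frac{v_0}{v}\Big)^{r/2}\exp\Big(-\frac{\|m\|^2}{2(v-v_0)}\Big).\tag{5}$$

Throughout this section, $\varepsilon=1/20$.

**Three interventions with feedback: Theorem 3(i).** For $\tau\in\{-1,0,1\}$, define

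$$\mu_{1,\tau}=(3\tau,1,-1),\qquad\mu_{2,\tau}=(-1,3\tau,1),\qquad\mu_{3,\tau}=(1,-1,3\tau).$$

These points lie on three pairwise disjoint lines with directions $\mathbf e_1,\mathbf e_2,\mathbf e_3$. The lines belong to one ruling of the hyperboloid $z_1z_2+z_2z_3+z_3z_1=-1$. The reflection $\mathbf R=\mathbf I-\frac23\mathbf 1\mathbf 1^\top$ exchanges the two rulings, and direct computation gives

$$\mathbf R\mu_{i,\tau}=\mu_{i-\tau,\,-\tau}\qquad(\text{first index modulo }3).\tag{6}$$

Take $p=\mathcal N(0,\mathbf I)$ and

$$p^{i,\tau}(z)\ \propto\ \mathcal N(z;\varepsilon\mu_{i,\tau},1.1\,\mathbf I)\,\big(1+0.01\cos(\mathbf 1^\top z)\big).$$

The cosine factor serves only to give every variable a nonzero effect on every other.

The log-ratio of any two of these nine densities is affine, with gradient proportional to the difference of the corresponding points $\mu$. For fixed $i$, the three densities thus share a conditional $K_i$ and satisfy strict discrepancy. Assumption 2 holds because the three lines are disjoint. By (5), with $r=2$ and $\|m\|^2=2\varepsilon^2$,

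$$\frac{K_i(y\mid t)}{p_{-i}(y)}\ \ge\ \frac{0.99}{1.01}\cdot\frac{e^{-0.025}}{1.1}\ >\ 0.86\ >\ \frac56 .$$

Lemma 5 with $D=[3]$ gives structural equations under which $p^{i,\tau}$ is a hard intervention on node $i$.

Both models use these equations. The first has $g(z)=z$, and its environment $(i,\tau)$ has latent density $p^{i,\tau}$. The second has $\hat g(z)=\mathbf Rz$, and its environment $(i,\tau)$ has latent density $p^{i-\tau,-\tau}$.

The matrix $\mathbf R$ is an orthogonal involution that preserves $p$ and $\cos(\mathbf 1^\top z)$. By (6), the two models have the same observational law and the same nine interventional laws. Every entry of $\mathbf R$ is nonzero, so the models are inequivalent. Each value of $\tau$ defines a round.

**Two interventions with confounding: Theorem 3(ii).** Let

$$\mu_1=(8,6),\quad\mu_2=(3,6),\quad\mu_3=(0,10),\quad\mu_4=(0,0),\qquad\mathbf R=\frac15\begin{pmatrix}-3&4\\4&3\end{pmatrix}.$$

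This reflection swaps $\mu_1$ and $\mu_3$ and fixes $\mu_2$ and $\mu_4$. Take $p^a=\mathcal N(\varepsilon\mu_a,\mathbf I)$, with classes $\mathcal E_1=\{1,2\}$ and $\mathcal E_2=\{3,4\}$. Take $p=\mathcal N(0,\Sigma)$, where

$$\Sigma=\tfrac{17}{20}\mathbf I-\tfrac14\mathbf R=\begin{pmatrix}1&-0.2\\-0.2&0.7\end{pmatrix}.$$

Then $K_2=\mathcal N(0,1)=p_{-2}$ and $K_1=\mathcal N(6\varepsilon,1)$. By (5), $K_1/p_{-1}\ge\sqrt{0.7}\,e^{-0.15}>1/2$. Lemma 5 with $D=\{1\}$ gives an acyclic model.

Strict discrepancy is immediate. Assumption 2 holds because the two lines meet at $(0,6)$, which is none of the $\mu_a$.

The first model has $g(z)=z$. The second has $\hat g(z)=\mathbf Rz$ and swaps the interventions used in environments 1 and 3. Since $\mathbf R\Sigma\mathbf R=\Sigma$, all five observed laws agree. The rounds are $\{1,3\}$ and $\{2,4\}$.

**Two interventions without observational data: Theorem 3(iii).** Keep the four densities and the two transformations of the preceding example. Replace the structural model by independent variables $Z_1\sim\mathcal N(0,1)$ and $Z_2\sim\mathcal N(6\varepsilon,1)$. The four interventional laws still agree.

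**Larger $n$.** In each example, append isolated standard normal nodes and extend both transformations by the identity. In round $r=1,2,\dots$, add one environment per new node that sets it to $\mathcal N(r,1)$. The ratio between a new environment and an environment of another class is a product of nonconstant functions of disjoint sets of variables. Hence Assumption 2 persists. This completes the proof of Theorem 3. ∎

## 7 CONCLUSION

Nonparametric CRL from uncoupled hard interventions remains possible under feedback and hidden confounding. The exact requirement is four interventions per node, and it drops to three for acyclic models with strict discrepancy. These are worst-case counts for exact distributions, and particular models may need fewer.

Several questions remain open. The example in Theorem 3(i) uses feedback and confounding together, so cyclic models with independent noises may need fewer than four interventions. We do not know a polynomial-time algorithm in the setting of Theorem 2. We have also not analyzed SPLIT with estimated scores.

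## Appendix A: Proof of Theorem 2

Let $\mathcal E_i$ be the classes of the acyclic model and $\mathcal F_j$ those of the other model. By Lemma 4, it suffices to show that the two partitions coincide.

Form a bipartite multigraph whose vertices are the classes, with one edge for each environment joining its two classes. This graph is 3-regular. Consider a connected component, with $k$ vertices on each side and edge set $S$, so that $|S|=3k$. We suppose that $k\ge2$ and derive a contradiction.

By Lemma 1(ii), applied in both models, two classes that share two environments are equal, and then they form a component by themselves. So within our component,

$$|\mathcal E_i\cap\mathcal F_j|\le1.\tag{7}$$

Label the classes of the component $\mathcal E_1,\dots,\mathcal E_k$ and $\mathcal F_1,\dots,\mathcal F_k$, with nodes $1,\dots,k$ in an order compatible with the DAG. We work in the coordinates $z$ of the acyclic model. By (3) and strict discrepancy, the scores of each $\mathcal E_i$ and each $\mathcal F_j$ are three distinct collinear points at every $z$.

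**Step 1: Affine relations among the scores.** Fix $z$, and let

$$\Lambda=\Big\{\lambda\in\mathbb R^S:\ \sum_a\lambda_a=0,\ \ \sum_a\lambda_as^a(z)=0\Big\}.$$

If $\delta$ is the dimension of the affine hull of $\{s^a(z)\}_{a\in S}$, then $\dim\Lambda=3k-1-\delta$. The hull contains the directions $\mathbf e_1,\dots,\mathbf e_k$, so $\delta\ge k$ and $\dim\Lambda\le2k-1$.

For $\mathcal E_i=\{a,b,c\}$, write $r_a=(\log q^a)'(z_i)$, and similarly $r_b,r_c$. Let $\rho_i\in\mathbb R^S$ have entries $(r_b-r_c,\ r_c-r_a,\ r_a-r_b)$ on $\mathcal E_i$ and zeros elsewhere. Then $\rho_i\in\Lambda$, its support is exactly $\mathcal E_i$, and it depends only on $z_i$. There is likewise a vector $\rho'_j\in\Lambda$ with support exactly $\mathcal F_j$.

The spaces $V=\mathrm{span}\{\rho_i\}$ and $V'=\mathrm{span}\{\rho_j'\}$ have dimension $k$. The support of a nonzero vector in $V\cap V'$ is a union of classes of each partition, so by connectedness it is all of $S$. Hence $\dim(V\cap V')\le1$, since otherwise one coordinate could be canceled. Therefore

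$$2k-1\le\dim(V+V')\le\dim\Lambda\le2k-1.$$

Equality throughout has three consequences.

- (a) $\Lambda=V+V'$.
- (b) $V\cap V'$ is spanned by a vector $\lambda=\sum_i\pi_i\rho_i$ with all $\pi_i\ne0$. Its restriction to each $\mathcal F_j$ is a nonzero multiple of $\rho'_j$.
- (c) $\delta=k$, so all score differences within $S$ lie in $\mathrm{span}\{\mathbf e_1,\dots,\mathbf e_k\}$. As $z$ was arbitrary, all density ratios within $S$ depend only on $z_1,\dots,z_k$.

**Step 2: A family of vectors with a single dependence.** Define $\Gamma:\mathbb R^S\to\mathbb R^k$ by $(\Gamma\xi)_j=\sum_{a\in\mathcal F_j}\xi_a$, and set $w_i=\Gamma\rho_i$. The vector $w_i$ depends only on $z_i$. By (b),

$$\sum_i\pi_iw_i=0.\tag{8}$$

We claim that, up to scale, this is the only linear relation among the $w_i$. Any relation can be written as $\sum_i\xi_i\pi_iw_i=0$. Define $\bar\xi\in\mathbb R^S$ by $\bar\xi_a=\xi_i$ for $a\in\mathcal E_i$.

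The vector $\bar\xi$ is orthogonal to every $\rho_i$, whose entries sum to zero. It is also orthogonal to every $\rho'_j$, because coordinate $j$ of the relation reads $\sum_{a\in\mathcal F_j}\bar\xi_a\lambda_a=0$. By (a), $\bar\xi\in\Lambda^\perp$, so

$$\bar\xi_a=\gamma_0+\gamma^\top s^a(z)$$

for some $\gamma_0\in\mathbb R$ and $\gamma\in\mathbb R^n$. Since $\bar\xi$ is constant on $\mathcal E_i$, we have $\gamma_i=0$ for each $i\in[k]$. By (c), $\bar\xi$ is then constant on $S$, which proves the claim.

As all $\pi_i$ are nonzero, any $k-1$ of the vectors $w_i$ are linearly independent.

**Step 3: An invariance of the scores.** Fix $u\in[k]$ and $o\in\mathcal E_u$. For $i\in[k]\setminus\{u\}$, define

$$\sigma_i(z)=[s^a(z)-s^o(z)]_u,\qquad a\in\mathcal E_i.$$

By Lemma 1(i), this does not depend on the choice of $a$. Let $w_*$ be the image under $\Gamma$ of the vector with entries $[\rho_u]_a\,[s^a-s^o]_u$. That vector is supported on $\mathcal E_u$, so $w_*$ depends only on $z_u$.

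By (b), $\sum_{a\in\mathcal F_j}\lambda_a[s^a-s^o]_u=0$ for every $j$. In vector form, $\pi_uw_*+\sum_{i\ne u}\pi_i\sigma_iw_i=0$. Subtracting $\theta$ times (8) gives, for any $\theta\in\mathbb R$,

$$\pi_u(w_*-\theta w_u)+\sum_{i\ne u}\pi_i(\sigma_i-\theta)w_i=0.$$

By Step 2, for every $I\subseteq[k]\setminus\{u\}$,

$$\sigma_i(z)=\theta\ \text{ for all }i\in I\quad\Longleftrightarrow\quad w_*-\theta w_u\in\mathrm{span}\{w_l:l\notin I\cup\{u\}\}.$$

The right side does not involve the coordinates in $I$. We have proved:

> $(\ast)$ If $\sigma_i(z)=\theta$ for all $i\in I$, then the same holds at every point that differs from $z$ only in the coordinates $I$.

**Step 4: Using the causal order.** Let $P^a$ be the law of $(Z_1,\dots,Z_k)$ in environment $a\in S$. It is equivalent to Lebesgue measure, and by (c), $dP^a/dP^b=p^a/p^b$. Let $\nu_j$ be the observational law of $(Z_1,\dots,Z_j)$.

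Nodes $1,\dots,j-1$ are not descendants of $j$, so an intervention on $j$ leaves them the same functions of $U$. Hence, for $b\in\mathcal E_j$,

$$(Z_1,\dots,Z_j)\sim\nu_{j-1}\otimes q^b\quad\text{under }P^b.\tag{9}$$

In particular, $\nu_{j-1}$ is equivalent to Lebesgue measure. We prove the following by downward induction on $j=k,\dots,2$.

> $(\mathrm C_j)$ For every $a\in\mathcal E_j\cup\dots\cup\mathcal E_k$, the law $P^a$ is the product of $\nu_{j-1}$ and a law for $(z_j,\dots,z_k)$.

The case $j=k$ is (9). Assume $(\mathrm C_{j+1})$, and write

$$y=(z_1,\dots,z_{j-1}),\qquad t=z_j,\qquad v=(z_{j+1},\dots,z_k).$$

By $(\mathrm C_{j+1})$ and continuity, density ratios within $\mathcal E_{j+1}\cup\dots\cup\mathcal E_k$ depend only on $v$. The scores of these environments therefore agree in coordinates $1,\dots,j$. Fix $a\in\mathcal E_k$ and $b\in\mathcal E_j$. Write $P^a=\nu_j\otimes Q$ and $L=\log(p^a/p^b)$.

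*Separation.* Apply $(\ast)$ with $u=j$, $o=b$, and $I=\{j+1,\dots,k\}$. Here $\sigma_i=\partial_tL$ for all $i\in I$, so $\partial_tL$ does not depend on $v$. Thus

$$L(y,t,v)=\alpha(y,t)-\beta(y,v),$$

where $\alpha(y,t)=L(y,t,0)-L(y,0,0)$ and $\beta(y,v)=-L(y,0,v)$.

*Normalization.* Define

$$A(y)=\int e^{\alpha(y,t)}q^b(t)\,dt,\qquad B(y)=\int e^{\beta(y,v)}Q(dv).$$

Integrating $P^b=e^{-L}P^a$ over $v$ and using (9) gives

$$e^{-\alpha(y,t)}B(y)\,\nu_j(dy,dt)=\nu_{j-1}(dy)\,q^b(t)\,dt.\tag{10}$$

In particular, $B$ is finite almost everywhere. Multiplying (10) by $e^{\alpha}$ and integrating over $t$ gives

$$0<A(y)=B(y)<\infty\quad\text{for almost every }y.\tag{11}$$

*Independence of $y$.* Fix $u<j$ and any $o\in\mathcal E_u$, and let $I=\{j,\dots,k\}$. We have $\sigma_{j+1}=\dots=\sigma_k$ and $\partial_uL=\sigma_k-\sigma_j$. So $\partial_uL$ vanishes exactly when all $\sigma_i$ with $i\in I$ are equal. By $(\ast)$, for each $y$, the continuous function $\partial_uL(y,\cdot,\cdot)$ is either identically zero or nowhere zero. In the second case it has constant sign.

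Suppose it is positive at some $y_0$; the negative case is symmetric. By continuity of $\partial_uL(\cdot,0,0)$, it is then positive for all $(t,v)$ and all $y$ in an open box around $y_0$. By Fubini's theorem, this box contains points $y,y'$ that satisfy (11) and differ only in coordinate $u$, with $y'_u>y_u$. Then $L(y',t,v)>L(y,t,v)$, that is,

$$\alpha(y',t)+\beta(y,v)>\alpha(y,t)+\beta(y',v)\qquad\text{for all }t,v.$$

Exponentiating and integrating against $q^b\otimes Q$ gives $A(y')B(y)>A(y)B(y')$, which contradicts (11). Hence $L$ does not depend on $y$.

It follows that $\alpha$, $\beta$, and $B$ do not depend on $y$. By (10), $\nu_j$ is the product of $\nu_{j-1}$ and a law for $t$, so $P^a$ has the form required by $(\mathrm C_j)$. Every environment in $\mathcal E_j\cup\dots\cup\mathcal E_k$ has a density with respect to $P^a$ that does not depend on $y$. This proves $(\mathrm C_j)$.

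**Step 5: Contradiction.** By $(\mathrm C_2)$, at any fixed $z$, all scores from $\mathcal E_2\cup\dots\cup\mathcal E_k$ have the same first coordinate. Let $a\in\mathcal E_1$. By (7), the other two members of the class $\mathcal F_j$ containing $a$ lie outside $\mathcal E_1$. The point $s^a(z)$ is on the line through their two distinct scores, so it has that same first coordinate.

All three scores from $\mathcal E_1$ therefore agree in their first coordinate. This contradicts Lemma 1(i) and strict discrepancy. So every component has $k=1$, and the partitions coincide. ∎

## Appendix B: Proof of Corollary 1

**Markovian models.** Here $p=\prod_ip_i$ and $K_i=p/p_i$. Multiplying over $i$ gives

$$p=\Big(\prod_{i=1}^nK_i\Big)^{1/(n-1)},\qquad p_i=\frac{p}{K_i}.$$

Identities of this type appear in Bravo-Hermsdorff et al. (2023). The kernels thus determine each mechanism, and $\mathrm{Pa}(i)$ is the set of other variables on which $p_i$ depends. Element-wise diffeomorphisms preserve this set.

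**Linear models.** Under $\mathrm{do}(Z_i=t)$, the solution has the form $Z_j=\mathbf T_{j,i}\,t+N_{j,i}$. Here $\mathbf T_{i,i}=1$, and $N_{j,i}$ is a function of $U$ that has a positive density when $j\ne i$. Changing the signs of variables in the second model preserves linearity, so we may take every $\phi_j$ to be increasing.

By equivalence, $\phi_j(\mathbf T_{j,i}t+N_{j,i})$ and $\hat{\mathbf T}_{j,i}\phi_i(t)+\hat N_{j,i}$ have the same law for every $t$. For $j\neq i$, comparing their quantiles at level $\mathbb P(N_{j,i}\le0)$ gives

$$\phi_j(\mathbf T_{j,i}\,t)=\hat{\mathbf T}_{j,i}\,\phi_i(t)+\text{const}.$$

Differentiating at $t=0$ gives $\hat{\mathbf T}=\mathbf C\mathbf T\mathbf C^{-1}$, with $\mathbf C=\mathrm{diag}(\phi_i'(0))$.

It remains to pass from total to direct effects, as in Hyttinen et al. (2012). Every equation $j\neq i$ holds under $\mathrm{do}(Z_i=t)$, so $(\mathbf I-\mathbf B)\mathbf T$ is diagonal. Its diagonal entries are nonzero, because $\mathbf I-\mathbf B$ is invertible and $\mathbf T$ has no zero column. Since $\mathbf I-\mathbf B$ has unit diagonal,

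$$\mathbf I-\mathbf B=\mathrm{diag}(\mathbf T^{-1})^{-1}\,\mathbf T^{-1}.$$

The same formula holds in the second model, so $\hat{\mathbf B}=\mathbf C\mathbf B\mathbf C^{-1}$. ∎

## Appendix C: Proof of Lemma 5

For $i\in D$, $t\in\mathbb R$, and $r\in[0,2|D|]$, define

$$\kappa_{i,t,r}=(1-r)\,p_{-i}+r\,K_i(\cdot\mid t).$$

This function integrates to one, and it is positive by (4). Let $\Psi_{i,t,r}$ be the triangular map that transports $p_{-i}$ to $\kappa_{i,t,r}$ by matching successive conditional quantiles (Rosenblatt, 1952). It is jointly measurable in $t$, $r$, and its argument, and $\Psi_{i,t,0}$ is the identity.

Let $U=(V,J)$, where $V\sim p$ and $J$ is uniform on $D$ and independent of $V$. Let $G_i(\cdot\mid v_{-i})$ be the conditional distribution function of $V_i$ given $V_{-i}=v_{-i}$, and put

$$r_i(t,v)=|D|\,\Big(1-\cos\big(2\pi\,[G_i(t\mid v_{-i})-G_i(v_i\mid v_{-i})]\big)\Big).$$

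The structural equations are

$$Z_J=V_J,\qquad Z_{-J}=\Psi_{J,\;Z_J,\;r_J(Z_J,V)}(V_{-J}).$$

For each value of $U$, these equations are recursive. They therefore have a unique solution under every hard intervention. If $|D|=1$, the graph is acyclic.

Since $r_i(v_i,v)=0$, the solution without intervention is $Z=V$, which has density $p$. For the same reason, under $\mathrm{do}(Z_i=t)$ we have $Z_{-i}=V_{-i}$ whenever $J\ne i$. This settles the case $i\notin D$.

Now let $i\in D$ and condition on $J=i$. The variable $G_i(V_i\mid V_{-i})$ is uniform on $(0,1)$ and independent of $V_{-i}$. By periodicity of the cosine, $r_i(t,V)$ is also independent of $V_{-i}$, and its mean is $|D|$. As $\kappa_{i,t,r}$ is affine in $r$, the density of $Z_{-i}$ given $J=i$ is $\kappa_{i,t,|D|}$. Averaging over $J$ gives

$$\Big(1-\frac1{|D|}\Big)\,p_{-i}+\frac1{|D|}\,\kappa_{i,t,|D|}=K_i(\cdot\mid t).\qquad∎$$
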